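# Constant Lookahead for Near-Optimal Evaluation of Monotone $k$-CNF Formulas under Bounded Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing the least expected cost of a decision diagram for a Boolean formula is #P-hard. We ask whether this cost must be known, even roughly, in order to follow a nearly optimal diagram. For monotone $k$-CNF and $k$-DNF formulas over independent variables with probabilities in $[\rho,1-\rho]$, it need not be. For fixed $k$, $\rho$ and $\varepsilon$, and arbitrary observation costs, a deterministic search that looks only a constant number of observations ahead evaluates the formula at $1+\varepsilon$ times the optimal expected cost or less. This gives a polynomial-time approximation scheme, with a very large exponent, where the previous ratio was $4/\rho^k$. On the same class, the optimal cost itself is NP-hard to approximate within $2^{n^{1-\xi}}$ for every $\xi>0$. Already for monotone 3-CNF under the uniform distribution, following an exactly optimal diagram is NP-hard, and the exponent of an approximation scheme must depend on $\varepsilon$ unless FPT = W[1].

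## 1 Introduction

In *Stochastic Boolean Function Evaluation* (SBFE), the variables of a known formula have random values, and each value can be observed at a cost. The task is to determine the value of the formula at the least expected cost. The problem arises in diagnosis, reliability testing and query processing [Ünlüyurt, 2025].

Zong, Lehtonen and Rintanen [2026] construct optimal decision diagrams for SBFE by branch-and-bound. Their search selects a variable by comparing the optimal costs of the subproblems that its observation leaves behind. They also prove that computing such a cost is #P-hard, by appending to a formula one expensive variable that is needed exactly when the formula is true.

On the instances of that proof, however, it is easy to act well: observe the cheap variables first. Only the cost is difficult to compute. This suggests a question. *Does the choice of a good next observation require an estimate of the remaining cost, or is it enough to look a few observations ahead?*

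There are two reasons to doubt that a short lookahead suffices. The expected cost may be dominated by very expensive variables that lie far beyond the horizon. Also, an optimal diagram may observe an unbounded number of very cheap variables just to decide which expensive one comes next. We overcome both obstacles for formulas with short clauses.

Our main result concerns monotone $k$-CNF, monotone $k$-DNF and arbitrary 2-CNF formulas, over independent variables with probabilities in $[\rho,1-\rho]$. For arbitrary positive costs, a lookahead depth that depends only on $k$, $\rho$ and $\varepsilon$ yields a $(1+\varepsilon)$-optimal diagram, in polynomial time per observation. The best ratio we know of for monotone $k$-DNF is $4/\rho^k$ [Allen et al., 2017], which is 32 for $k=3$ under the uniform distribution. Our depth is far too large for implementation, so the result concerns what is possible in polynomial time.

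The proof has two parts. We first allow the evaluation to give up at a price, and show that constant depth then suffices up to a small additive error. We then show that such an additive guarantee yields a multiplicative one for complete evaluation. The second part holds for every formula and for dependent variables.

Two hardness results complement the algorithm. On the class that it covers, the optimal cost is NP-hard to approximate even within nearly exponential factors. Exactly optimal choices are NP-hard too, and running time $f(\varepsilon)\cdot\mathrm{poly}$ is impossible unless FPT = W[1].

Section 2 discusses related work and Section 3 gives the definitions. Section 4 contains the hardness results and Section 5 the algorithm. Section 6 treats dependent variables.

## 2 Related Work

**Evaluation of bounded-width formulas.** The closest work is that of Allen et al. [2017]. They alternate between searches for the two kinds of certificate and obtain the ratio $4/\rho^k$. Their algorithm is much faster than ours, and its guarantee holds even against the expected cost of a cheapest certificate. They also prove NP-hardness for monotone 2-DNF, using probabilities that tend to 0. Blanc et al. [2021] handle general DNF formulas under the uniform distribution, but allow wrong answers. Deshpande et al. [2014] give approximations for other classes through submodular cover, and Kaplan et al. [2005] and Ghuge et al. [2026] study dependent variables.

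**Approximation schemes.** Nielsen et al. [2025] give a scheme for non-adaptive evaluation of $k$-of-$n$ functions with unit costs. They restart at geometrically spaced times with a suitable shift, an idea that Sitters [2014] used for minimum latency problems. We borrow these restarts. Nielsen et al. select the shift by computing the cost of each resulting strategy, which Theorem 1 below rules out here. We instead choose each restart from quantities visible within the horizon. Fu et al. [2018] give schemes for adaptive problems with a constant number of internal states, whereas our state is a residual formula.

**Partial evaluation.** Hellerstein et al. [2026] use strategies that may stop without a certificate, under a budget on the expected cost, to obtain a constant ratio for partition matroids. Our price for giving up is a Lagrangian counterpart of such a budget. Our bound on certificate size adapts the encoding argument for the average sensitivity of narrow formulas [Boppana, 1997]. Choosing a nearly empty scale by the pigeonhole principle is familiar from regularity lemmas.

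## 3 Problem Statement

An instance consists of a formula $\phi$ over a set $X$ of $n$ variables, positive rational costs $c(x)$, and a distribution $P$ that gives every valuation positive probability. A partial valuation $B$ is *closed* if $\phi$ has the same value on all extensions of $B$, and *open* otherwise.

Unfolding a decision diagram into a tree preserves its expected cost, so we work with trees. No variable is observed twice on a path. A *decision tree for $\phi$* has only closed leaves, and $\mathrm{OPT}$ is the least expected cost of such a tree.

These trees can be exponentially large. As is usual for SBFE, an algorithm *follows* a tree if, given the observations so far, it returns the next variable or the value of $\phi$. Running times refer to one such step.

**Definition 1 (Loss).** A *partial tree* from $B$ is a tree over the variables not assigned by $B$, whose leaves may be open. Its *loss at price* $\lambda>0$ is its expected cost plus $\lambda$ times the probability of reaching an open leaf, both conditioned on $B$.

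**Example 1.** Let $\phi=(x\vee y)\wedge z$, with the uniform distribution, $c(x)=c(y)=1$ and $c(z)=10$. Observing nothing has loss $\lambda$. Evaluating $x\vee y$ and then stopping has loss $1.5+0.75\lambda$. Continuing with $z$ when necessary has loss 9. The second of these trees is the best of the three for $6<\lambda<10$.

**Definition 2 (Sufficient depth).** A depth $D$ is *$\delta$-sufficient* for an instance if the following holds for every $B$ and $\lambda$. For every partial tree from $B$, there is one of depth at most $D$ whose loss at price $\lambda$ is larger by at most $\delta\lambda$.

A $k$-CNF formula has at most $k$ literals in each clause, on distinct variables. We call it *saturated* if every partial valuation without a satisfying extension falsifies some clause. For a saturated formula, $B$ is closed exactly when it falsifies a clause or satisfies all clauses.

A CNF formula in which each variable occurs with only one sign is saturated. So is one that contains all its prime implicates. In particular, resolution saturates a 2-CNF formula in polynomial time.

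**Definition 3 (Narrow instance).** For $k\ge1$ and $0<\alpha<1$, an instance is *$(k,\alpha)$-narrow* if $\phi$ is a saturated $k$-CNF formula, the variables are independent with given rational probabilities, and every clause is false with probability at least $\alpha$.

Fixing an open partial valuation and simplifying the formula preserves narrowness.

We will use the *clause-by-clause* procedure. It repeatedly observes all remaining variables of a clause that is not yet satisfied, until some clause is false or all are satisfied. If each selected clause is false with conditional probability at least $\alpha$, it selects at most $1/\alpha$ clauses in expectation.

## 4 Complexity

For a graph $G$, let $G_m$ be obtained by replacing each vertex with $m$ non-adjacent copies and each edge with a complete bipartite graph. The first theorem combines the reduction of Zong et al. with this standard amplification for approximate counting (see Roth [1996]).

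**Theorem 1.** *For every fixed $\xi\in(0,1)$, approximating $\mathrm{OPT}$ within a factor $2^{n^{1-\xi}}$ is NP-hard for monotone 2-CNF formulas under the uniform distribution.*

*Proof.* Let $G$ have $r$ vertices and independence number $\iota$. Let $\psi$ have a clause $x_a\vee x_b$ for each edge $ab$ of $G_m$. Its models correspond to the independent sets of $G_m$, so their number $N$ satisfies $2^{m\iota}\le N\le 2^{m\iota+r}$.

Take $\phi=\psi\wedge z$, with $c(z)=2^{rm}$ and all other costs $1/(2rm)$. Every decision tree observes $z$ whenever $\psi$ is true, and all other variables together cost $1/2$. Hence $N\le\mathrm{OPT}\le N+1/2$, and $\log_2\mathrm{OPT}\in[m\iota,\,m\iota+r+1]$. An approximation therefore determines $\iota$ once $m>r+1+2(rm+1)^{1-\xi}$. This holds for some $m$ polynomial in $r$. ∎

The next theorem concerns the choice of observations.

**Theorem 2.** *Consider monotone 3-CNF formulas under the uniform distribution with costs in $\{1,14\}$. An optimal tree cannot be followed in polynomial time unless P = NP. A $(1+\varepsilon)$-optimal tree cannot be followed in time $f(\varepsilon)\,n^{O(1)}$, for any computable $f$, unless FPT = W[1].*

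*Proof.* Deciding whether a $t$-partite graph $G$ has a $t$-clique is NP-hard, and W[1]-hard in the parameter $t$ [Fellows et al., 2009]. Assume that $G$ has an edge. Give each vertex $a$ of $G_m$ a variable $x_a$ of cost 1 and each edge $ab$ a variable $z_{ab}$ of cost 14, and let
$$\phi=\bigwedge_{ab\in E(G_m)}(x_a\vee x_b\vee z_{ab}).$$
There are $m$ variable-disjoint clauses, so $\phi$ is true with probability $\sigma\le(7/8)^m$.

Let $e_i$ be the largest number of edges in a $t$-partite graph on $i$ vertices. Then $e_0=e_1=0$, $e_t=\binom t2$, and $e_{i+1}\ge e_i+1$ for $i\ge1$. Put
$$A=2\sum_{i\ge0}2^{-e_i}\le6,\qquad \theta=2^{-t-e_t}.$$
We take $m$ to be a sufficiently large constant multiple of $t^2$. In particular, $34\sigma\le\theta/4$.

*A clique gives a cheap tree.* Suppose $G$ has a $t$-clique, and first assume an unlimited supply of copies. Visit the clique vertices cyclically. At each visit, observe fresh copies until one is false. Then observe the edges that join it to the earlier false vertices, stopping at the first false edge.

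The first $i$ false vertices form a balanced complete $t$-partite graph and span $e_i$ edges. So visit $i+1$ takes place with probability $2^{-e_i}$, and vertex observations cost $A$ in expectation. Edge observations cost 28 in expectation.

More than $m$ vertex observations occur only if fewer than $m/4$ of the first $m$ are false, or the first $\lceil m/4\rceil-1$ edge observations are true. This has probability $2^{-\Omega(m)}$. In $G_m$ we switch to the clause-by-clause procedure in that case, at conditional expected cost at most $8\cdot16$. By the choice of $m$,
$$\mathrm{OPT}\le 28+A+\theta/4. \tag{1}$$

*A lower bound for every tree.* Let $T$ be a decision tree for $\phi$. An observation of $z_{ab}$ is *premature* unless both $x_a$ and $x_b$ have been observed false. Let $\pi$ be the probability that $T$ makes a premature observation. For either kind of variable, the expected number of observations is twice the expected number that return false.

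Whenever $\phi$ is false, $T$ observes a false edge whose endpoints are both false. Its first premature observation is, with conditional probability at least $1/4$, of a false edge with a true endpoint. Edge observations thus cost at least $28(1-\sigma+\pi/4)$.

To bound the cost of vertex observations, run $T$ until it reaches a leaf or is about to make a premature observation. Suppose that it has then seen $j$ false vertices, spanning $e\le e_j$ edges.

During this run we build a list of bits. Whenever a vertex is observed false, append the values of the edges that join it to earlier false vertices. After the run, append fresh fair bits forever. Each edge is unobserved when it is appended, so the list consists of independent fair bits.

Let $\Gamma$ be the position of the first false bit, and let $Y=|\{i\ge0:e_i<\Gamma\}|$. Then $\mathbb E[Y]=A/2$, and
$$R:=j+(\Gamma-e+1)\,\mathbf 1[\Gamma>e]-Y\ \ge\ 0 .$$
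Indeed, if $\Gamma\le e$, then $e_j\ge\Gamma$ and $Y\le j$. If $\Gamma>e$, the bound $e_i\ge e+i-j-1$ for $i\ge j$ shows that at most $\Gamma-e+1$ indices $i\ge j$ are counted in $Y$.

Given $\Gamma>e$, the mean of $\Gamma-e+1$ is 3. The event $\Gamma>e$ requires that the run ends before a premature observation or at a leaf where $\phi$ is true, so its probability is at most $\pi+\sigma$. Vertex observations therefore cost at least $2\mathbb E[j]\ge A+2\mathbb E[R]-6(\pi+\sigma)$. In total, $T$ costs at least
$$28+A+\pi+2\mathbb E[R]-\theta/4. \tag{2}$$

*A cheap tree reveals a clique.* The *spine* of $T$ is the path on which all vertices are false and all edges true. Follow it until a leaf, a premature observation, or the completion of the $t$-th vertex observation, whichever comes first. This takes at most $t+e_t$ observations, so this point is reached with probability at least $\theta$.

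The first case is impossible, since $\phi$ would be true at the leaf and $\sigma<\theta$. In the second case, $\pi\ge\theta$.

In the third case, suppose that the $t$ vertices span $e'<e_t$ edges. With probability $2^{-t-e'-1}\ge\theta$, these vertices are false, these edges are true, and the next bit of the list is false. Then $\Gamma=e'+1\le e_t$, so $Y\le t\le j$. If $\Gamma>e$, this gives $R\ge1$ directly. If $\Gamma\le e$, then $e>e'$, so $j>t$ and again $R\ge1$. Hence $\mathbb E[R]\ge\theta$.

By (2), $T$ costs at least $28+A+3\theta/4$ unless its spine has $t$ vertex observations and the first $t$ form a clique.

Set $\varepsilon=\theta/140$. If $G$ has a $t$-clique, then $\mathrm{OPT}\le35$, and by (1) every $(1+\varepsilon)$-optimal tree costs at most $28+A+\theta/2$. Following its spine then produces a $t$-clique of $G_m$. If $G$ has no $t$-clique, neither does $G_m$. The construction takes polynomial time and $\varepsilon$ depends only on $t$, which proves both claims. ∎

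Two conditions in Definition 3 cannot simply be dropped from an approximation scheme unless P = NP. Without saturation, any finite ratio decides the satisfiability of 3-CNF formulas [Allen et al., 2017].

Without the bound $\alpha$, the vertex cover reduction of Allen et al. applies. Take a clause $x_a\vee x_b$ for each edge, unit costs, and each variable false with probability $n^{-3}$. The cost of any tree is within $1/n$ of the length of its all-true path. This path observes a vertex cover, and can be made to observe just a minimum one. Vertex cover is NP-hard to approximate within 1.36 [Dinur and Safra, 2005].

## 5 Algorithm for Near-Optimal Decision Diagrams

Algorithm 1 works in rounds. The function $\mathrm{Look}(B,d,\lambda)$ computes the least loss of a partial tree from $B$ of depth at most $d$. Recording the minimizing choices gives such a tree. Ties are broken in a fixed way.

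Each round tries $L+1$ prices, all well above the price $\mu$ of the previous round. It selects the price at which the least loss increased the least, and follows the corresponding tree. The algorithm never estimates the cost of finishing from an open leaf. We write $c_{\min}$ for the least cost and $c(X)$ for the sum of all costs.

**Algorithm 1: Evaluation with bounded lookahead**

```
function Look(B, d, λ)
    if B is closed then return 0
    if d = 0 then return λ
    best ← λ
    for each variable x not assigned by B do
        best ← min(best, c(x) + Σ_b P(x=b | B) · Look(B ∪ {x=b}, d−1, λ))
    return best

procedure Evaluate(L, D)
    B ← ∅;  μ ← c_min / L;  Λ ← 3^L
    while B is open do
        if μ ≥ c(X) then                              (final round)
            observe further variables until B is closed
        else                                          (ordinary round)
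            for i = 0, …, L do
                λ_i ← μ · Λ^(L+i);  w_i ← Look(B, D, λ_i)
            choose i ∈ {1, …, L} minimizing w_i − w_(i−1)
            follow a partial tree attaining w_i, adding its observations to B
            μ ← λ_i
    return the value of φ under B
```

Section 5.1 shows that a constant depth is sufficient for narrow instances. Section 5.2 shows that a sufficient depth makes the algorithm nearly optimal.

### 5.1 Depth of the Lookahead

A false clause certifies the value of $\phi$ with at most $k$ observations. Certificates for the value *true* can be long, but long irredundant ones rarely occur.

For $0<\eta\le1$, put
$$K=\max\{k,\lceil1/(\alpha\eta)\rceil\},\qquad\beta=\alpha\eta/k .$$
A *witness* is a closed partial valuation of at most $K$ variables in which each assigned value has probability at least $\beta$.

**Lemma 3.** *In a $(k,\alpha)$-narrow instance, a random valuation $v$ has the following property with probability at least $1-2\eta$: every closed restriction of $v$ contains a witness.*

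*Proof.* If $v$ falsifies $\phi$, every closed restriction falsifies a clause. Each literal of that clause is false with probability at least $\alpha\ge\beta$, so the clause gives a witness.

Now let $v$ satisfy $\phi$. For a clause $C$, let $C[v]$ be the set of variables whose literals in $C$ are true under $v$. Let $\mathcal M(v)$ be the family of inclusion-minimal sets among the $C[v]$. Put $\mathcal M(v)=\emptyset$ for falsifying $v$.

Given $S\in\mathcal M(v)$, let $u$ be $v$ with the variables in $S$ flipped. Then $u$ falsifies a clause. Let $C_u$ be the first clause that it falsifies. The set $C_u[v]$ consists of those variables of $C_u$ that lie in $S$. By minimality it equals $S$, so all variables of $S$ occur in $C_u$.

Let $p_x$ be the probability that the literal of $x$ in $C_u$ is true. For $x\in S$, this is the probability of the value $v(x)$. The pair $(u,S)$ determines $v$, and
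$$P(v)=P(u)\prod_{x\in S}\frac{p_x}{1-p_x}.$$
The sum of this product over all subsets $S$ of the variables of $C_u$ is $\prod_x(1-p_x)^{-1}\le1/\alpha$. Its sum over the subsets containing a given $x$ is at most $p_x/\alpha$.

Summing over $u$ gives two bounds. First, $\mathbb E|\mathcal M(v)|\le1/\alpha$, so $|\mathcal M(v)|>K$ with probability at most $\eta$. Second, with probability at most $k\beta/\alpha=\eta$, some member of $\mathcal M(v)$ contains a variable whose value has probability below $\beta$.

Suppose neither event occurs. A closed restriction $B$ of $v$ satisfies all clauses, so it assigns a variable in each member of $\mathcal M(v)$. Keep one such variable for each member. The resulting valuation still satisfies all clauses and is a witness. ∎

For the next theorem, we classify variables by how often an observation of them ends up in a witness. Variables that are often useful are observed only a few times. For variables that are seldom useful, we invent values, work out which invented values the tree would rely on, and check only those. The check is so cheap that it can be repeated until it succeeds.

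**Theorem 4.** *For all $k$, $\alpha$ and $\delta\in(0,1)$, there is a depth $D=D(k,\alpha,\delta)$ that is $\delta$-sufficient for every $(k,\alpha)$-narrow instance, whatever its costs.*

*Proof.* Let $\eta=\delta/8$, with $K$ and $\beta$ as above. For $\gamma\in(0,1]$ define
$$H=\Big\lceil\frac K{\gamma\eta}\Big\rceil,\quad s=K2^H,\quad a=\beta^s,\quad N=\Big\lceil\frac1{a\eta}\Big\rceil,\quad \gamma'=\frac{\eta^2}{2^HsN^2}<\gamma .$$
Let $\gamma_0=1$ and $\gamma_{j+1}=\gamma_j'$. Let $D$ be the largest value of $Ns+H$ over $\gamma=\gamma_j$ with $0\le j<\lceil K/\eta\rceil$.

A closed $B$ needs no observations, and an open $B$ preserves narrowness, so we may assume $B=\emptyset$. By scaling the costs, we may assume $\lambda=1$. Let $T$ be a partial tree with loss $\ell$. We may assume $\ell\le1$, as otherwise the tree without observations is better.

*Step 1: separate the variables.* At each leaf of $T$ whose valuation contains a witness, fix one. Let $q_x$ be the probability that $T$ observes $x$. Let $u_x\le q_x$ be the probability that $x$ belongs to the fixed witness of the leaf reached. Then
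$$\sum_xu_x\le K,\qquad\sum_xc(x)\,q_x\le1 .$$
Put $r_x=u_x/q_x$, or $r_x=0$ if $q_x=0$.

The intervals $(\gamma_{j+1},\gamma_j]$ are disjoint. So for some $j<\lceil K/\eta\rceil$, the variables with $r_x$ in this interval have $\sum u_x\le\eta$. Fix $\gamma=\gamma_j$ and its parameters. Call $x$ *heavy* if $r_x>\gamma$, *light* if $r_x\le\gamma'$, and *intermediate* otherwise.

The witness reached contains an intermediate variable with probability at most $\eta$. The expected number of heavy observations is at most $K/\gamma$, so there are more than $H$ of them with probability at most $\eta$.

*Step 2: extract plans.* Let $y$ be a valuation of all non-heavy variables. Let $T_y$ be the tree that simulates $T$, takes the values of non-heavy variables from $y$, observes heavy variables, and stops if an $(H+1)$-st heavy observation is requested. It has at most $2^H$ leaves. Call a leaf of $T_y$ *good* if

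- it is a leaf of $T$ with a fixed witness that has no intermediate variable, and
- it is reached in $T_y$ with probability at least $\eta2^{-H}$.

Let $\ell(y)$ be the expected cost of $T_y$ plus its probability of reaching a leaf that is not good.

Draw $y$ from $P$. By independence, $y$ and the heavy values together are distributed as $P$, and $T_y$ pays for a subset of the observations of $T$. Apart from $T$ reaching an open leaf, there are four ways to miss a good leaf. These are a closed leaf without a witness, an intermediate variable in the witness, too many heavy observations, and a leaf of low probability. Their probabilities are at most $2\eta$ (Lemma 3), $\eta$, $\eta$ and $\eta$. Hence
$$\mathbb E[\ell(y)]\le\ell+5\eta. \tag{3}$$

Let $S_y$ be the restriction of $y$ to the light variables that occur in witnesses of good leaves. It assigns at most $s$ variables, and $P(S_y)\ge a$. If the actual valuation has been observed to agree with $S_y$, then reaching a good leaf of $T_y$ closes the evaluation.

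If $S_y$ assigns $x$, then, given $y$, the variable $x$ is in the witness reached by $T$ with probability at least $\eta2^{-H}$. Thus for every light $x$,
$$\Pr_y[S_y\text{ assigns }x]\le\frac{2^Hu_x}{\eta}\le\frac{2^H\gamma'q_x}{\eta}=\frac{\eta\,q_x}{sN^2}. \tag{4}$$

*Step 3: select a plan without bias.* Consider the following randomized partial tree.

1. Draw $y_1,\dots,y_N$ from $P$, independently of each other and of the actual valuation. Stop if two of the $S_{y_i}$ assign a common variable.
2. Observe all variables assigned by $S_{y_1},\dots,S_{y_N}$.
3. Accept $i$ if the observations agree with $S_{y_i}$ and an independent coin with success probability $a/P(S_{y_i})$ succeeds.
4. Run $T_{y_i}$ for the first accepted $i$. Stop if there is none.

By (4), a given pair shares a variable with probability at most $\eta/N^2$, so we stop in item 1 with probability at most $\eta$. Also by (4), the expected cost of item 2 is at most
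$$N\sum_xc(x)\frac{\eta\, q_x}{sN^2}\le\eta .$$

Condition on any $y_1,\dots,y_N$ that pass item 1. The indices are then accepted independently, each with probability exactly $a$. None is accepted with probability $(1-a)^N\le1/(aN)\le\eta$. Index $i$ is the first accepted one with probability $a(1-a)^{i-1}$, which does not depend on the $y$'s.

No heavy variable is observed before item 4. So, given that $i$ is selected, the cost of item 4 plus the probability of ending open is at most $\ell(y_i)$ in expectation. Since $\ell(y_i)\ge0$, these cases contribute at most
$$\sum_{i=1}^N a(1-a)^{i-1}\,\mathbb E[\ell(y_i)]\le\mathbb E[\ell(y)].$$

By (3), the expected loss is at most $\ell+8\eta=\ell+\delta$. Some choice of the $y_i$ and the coins does at least as well. It gives a deterministic partial tree of depth at most $Ns+H\le D$. ∎

### 5.2 Correctness of the Algorithm

The next theorem needs neither short clauses nor independence.

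**Theorem 5.** *Let $L\ge12$ be an integer. On any instance for which $D$ is $3^{-2L^2}$-sufficient, Algorithm 1 determines the value of $\phi$ at expected cost at most $(1+60/L)\,\mathrm{OPT}$.*

*Proof.* Each ordinary round multiplies $\mu$ by at least $\Lambda^{L+1}$, so the number of rounds is bounded. The algorithm ends with a closed valuation. If $\phi$ is constant, it pays nothing. Otherwise $\mathrm{OPT}\ge c_{\min}$.

Fix an optimal tree $T^*$, and let $Z$ be its cost on the actual valuation, so that $\mathbb E[Z]=\mathrm{OPT}$.

*One round.* Consider an ordinary round that starts with $B$ and $\mu$. The algorithm is deterministic, so conditioning on its history is the same as conditioning on $B$. Write
$$w(t)=\mathrm{Look}(B,D,t),\qquad F(t)=P(Z>t\mid B),\qquad h=\int_\mu^{\lambda_L}F(t)\,dt .$$

For $t>0$, simulate $T^*$ from its root, taking values from $B$ where possible. Stop before the total cost of the visited nodes, including those answered from $B$, would exceed $t$. This partial tree pays at most $\min(Z,t)$ and ends closed if $Z\le t$. Since $3^{-2L^2}\lambda_L=\mu$, the sufficiency of $D$ gives
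$$w(t)\le\int_0^tF+tF(t)+\mu\qquad(0<t\le\lambda_L). \tag{5}$$

As $F$ is non-increasing, $tF(t)\le\int_0^tF$. Hence $w_L\le3\mu+2h$, and the chosen index $i$ satisfies
$$\Delta:=w_i-w_{i-1}\le(3\mu+2h)/L .$$

Some $t\in[\lambda_{i-1},\lambda_i]$ has $tF(t)\le h/L$. Otherwise the integral of $F$ over this interval would exceed $(h/L)\ln\Lambda\ge h$. The function $w$ is non-decreasing, so $w_i\le w(t)+\Delta$. By (5), the expected cost of the round is at most
$$w_i\le\int_\mu^{\lambda_i}F+3\mu+\frac{3h}L. \tag{6}$$

Let $q$ be the probability that the chosen tree ends open. Using the same tree at price $\lambda_{i-1}$ shows that $w_{i-1}\le w_i-(\lambda_i-\lambda_{i-1})q$. Since $\lambda_{i-1}\le\lambda_i/2$,
$$\lambda_iq\le2\Delta\le\frac{6\mu+4h}L. \tag{7}$$

*All rounds.* The endpoints of the integrals above are determined at the start of their round. When taking expectations, we may therefore replace $F(t)$ by the indicator of $Z>t$.

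In any execution, the intervals $[\mu,\lambda_i)$ of different ordinary rounds are disjoint. Each point lies in at most two of the intervals $[\mu,\lambda_L]$, because $\lambda_L=\mu\Lambda^{2L}$ and two rounds multiply $\mu$ by more than $\Lambda^{2L}$. Summing over the ordinary rounds, we obtain
$$\mathbb E\sum\int_\mu^{\lambda_i}F\le\mathrm{OPT},\qquad\mathbb E\sum h\le2\,\mathrm{OPT}.$$

Let $M$ be the expected sum of the starting values $\mu$ of all rounds, including a final round. The first value is at most $\mathrm{OPT}/L$. An ordinary round is followed by another round with probability $q$, and that round starts with $\mu=\lambda_i$. So (7) gives
$$M\le\frac{\mathrm{OPT}}L+\frac{6M+8\,\mathrm{OPT}}L,$$
and hence $M\le18\,\mathrm{OPT}/L$.

A final round costs at most $c(X)\le\mu$. Together with (6), this bounds the total expected cost by
$$\mathrm{OPT}+3M+\frac{6\,\mathrm{OPT}}L\le\Big(1+\frac{60}L\Big)\mathrm{OPT}. \qquad ∎$$

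**Theorem 6 (Approximation scheme).** *Fix $k$, $\alpha$ and $\varepsilon\in(0,1]$. On $(k,\alpha)$-narrow instances with arbitrary positive costs, Algorithm 1 with constant $L$ and $D$ follows a $(1+\varepsilon)$-optimal decision tree in deterministic polynomial time. In particular, for fixed $k$ and $\rho>0$, this gives an approximation scheme for monotone $k$-CNF, monotone $k$-DNF and arbitrary 2-CNF formulas over independent variables with probabilities in $[\rho,1-\rho]$.*

*Proof.* Take $L=\lceil60/\varepsilon\rceil$ and $D=D(k,\alpha,3^{-2L^2})$. Theorems 4 and 5 give the ratio.

Each call of Look makes $O((2n)^D)$ recursive calls, and saturation makes closedness easy to test. There are $O(\log(L\,c(X)/c_{\min}))$ rounds, and all numbers have polynomial length.

For the last sentence, negate a monotone $k$-DNF formula to obtain a saturated $k$-CNF formula, and saturate a 2-CNF formula by resolution. A clause with at most $k$ literals is false with probability at least $\rho^k$. ∎

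For fixed $k$ and $\alpha$, the proof bounds $D$ by a tower of exponentials of height $2^{O(1/\varepsilon^2)}$. We make no claim of practical efficiency.

Saturation was used only to recognize closed valuations. Suppose that the evaluation must instead exhibit a false clause or a true literal in every clause, in the manner of Kaplan et al. [2005]. With this as the meaning of *closed*, the same proofs apply without the saturation assumption.

## 6 Dependent Variables

Zong et al. allow dependent variables. Theorem 5 covers them, but Theorem 4 does not extend to them.

**Example 2.** Let $\phi=z_1\wedge z_2$ with unit costs. Let $X$ also contain independent fair variables $x_1,\dots,x_m$ of total cost $0.01$. Given these, $z_1$ and $z_2$ are independent. They are false with probabilities $0.9$ and $0.1$ if the parity of the $x_i$ is even, and the other way round if it is odd.

Observing all $x_i$ first gives expected cost $1.11$. Any proper subset of the $x_i$ is independent of $(z_1,z_2)$, so every tree of depth below $m$ has loss at least $1.5$ at price 2. No depth below $m$ is therefore $0.1$-sufficient. The example also shows why Look branches on variables that do not occur in the simplified formula.

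This obstacle needs very cheap variables. When the costs lie in a bounded range, as in the random benchmarks of Zong et al., a short argument gives a much smaller depth.

**Proposition 7.** *Fix $k$, $\alpha$ and $\kappa$. Let $\phi$ be any $k$-CNF formula with costs in $[1,\kappa]$. Suppose that, given any $B$, each clause not satisfied by $B$ is false with conditional probability at least $\alpha$. With oracles for satisfiability and for $P(x\mid B)$, a $(1+\varepsilon)$-optimal tree can be followed using a single lookahead of depth $O(\log(2/\varepsilon))$, for every $\varepsilon\in(0,1]$.*

*Proof.* Assume that $\phi$ is not constant, so that $\mathrm{OPT}\ge1$. From any $B$, the clause-by-clause procedure costs at most $U=k\kappa/\alpha$ in expectation.

Every subtree of an optimal tree is optimal given its path, so it makes at most $U$ observations in expectation. Let $d=\lceil2U\rceil$. By repeated use of Markov's inequality, the optimal tree makes more than $jd$ observations with probability at most $2^{-j}$. Cutting it at depth $D=d\lceil\log_2(U/\varepsilon)\rceil$ gives
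$$\mathrm{Look}(\emptyset,D,U)\le\mathrm{OPT}+\varepsilon\le(1+\varepsilon)\,\mathrm{OPT}.$$
Compute a partial tree attaining this loss, using the satisfiability oracle to test closedness. Follow it, and finish clause by clause at its open leaves. The expected cost is at most the loss. ∎

## 7 Conclusion

For monotone formulas of bounded width over independent variables with probabilities bounded away from 0 and 1, constant lookahead gives nearly optimal evaluation under arbitrary costs. This holds although the optimal cost is NP-hard to estimate even within nearly exponential factors. Exact optimality and an $\varepsilon$-independent exponent are impossible unless P = NP and FPT = W[1], respectively.

We have not determined the depth that arbitrary costs actually require, and it may be far smaller than our bound. Theorem 5 also yields an approximation scheme for any other class with constant sufficient depths, provided that closedness and conditional probabilities can be computed efficiently. Which Bayesian networks give such classes remains open.

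## References

- S. R. Allen, L. Hellerstein, D. Kletenik and T. Ünlüyurt. Evaluation of monotone DNF formulas. *Algorithmica* 77, 2017. Preliminary version: arXiv:1310.3673.
- G. Blanc, J. Lange and L.-Y. Tan. Query strategies for priced information, revisited. *SODA*, 2021.
- R. B. Boppana. The average sensitivity of bounded-depth circuits. *Information Processing Letters* 63, 1997.
- A. Deshpande, L. Hellerstein and D. Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. *SODA*, 2014.
- I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Annals of Mathematics* 162, 2005.
- M. R. Fellows, D. Hermelin, F. Rosamond and S. Vialette. On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science* 410, 2009.
- H. Fu, J. Li and P. Xu. A PTAS for a class of stochastic dynamic programs. *ICALP*, 2018.
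- R. Ghuge, J. Moondra and M. Singh. Stochastic function certification with correlations. arXiv:2604.02611, 2026.
- L. Hellerstein, B. M. Plank and K. Schewior. Approximating matroid basis testing for partition matroids using budget-in-expectation. arXiv:2601.06723, 2026.
- H. Kaplan, E. Kushilevitz and Y. Mansour. Learning with attribute costs. *STOC*, 2005.
- M. A. Nielsen, L. Rohwedder and K. Schewior. Non-adaptive evaluation of $k$-of-$n$ functions: tight gap and a unit-cost PTAS. *APPROX*, 2025. arXiv:2507.05877.
- D. Roth. On the hardness of approximate reasoning. *Artificial Intelligence* 82, 1996.
- R. Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. *SODA*, 2014.
- T. Ünlüyurt. Sequential testing problem: a follow-up review. arXiv:2511.15742, 2025.
- X. Zong, T. Lehtonen and J. Rintanen. Cost-optimal decision diagrams for stochastic Boolean function evaluation. arXiv:2606.24672, 2026.
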